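# Estimation Error of Conditional Noise-Contrastive Estimation by Swapping and Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. [2025] give the limit law and the mean-squared error of Conditional Noise-Contrastive Estimation (CNCE). They expand the derivatives of the empirical loss and insert them into a quoted formula for M-estimators. We give a short proof that needs neither the expansion nor the formula. Swapping a data point with its noise point yields every identity required, and shows that the two matrices in the theorem are equal. Averaging the log-likelihood over one small ball then yields a single inequality that gives consistency, the rate and uniform integrability together. A Taylor expansion finishes the proof.

## 1 Introduction

CNCE [Ceylan and Gutmann, 2018] fits an Energy-Based Model without computing its normalizing constant. Each data point is paired with a noise point, and the model learns to tell which is which. The user chooses the noise, so it matters how this choice affects the estimation error.

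Theorem 1 of Yu et al. [2025] answers this with two claims: the estimator is asymptotically normal, and its mean-squared error has an explicit leading term. Their proof is a long calculation followed by a citation. The cited theory gives convergence in distribution, so the second claim also needs control of rare, large errors.

We prove both claims from two elementary facts: an odd function integrates to zero against an even weight, and a linear function averages to zero over a ball centred at the origin. The first replaces the calculation and the second controls the large errors. No result from estimation theory is used.

## 2 Background

The model is $p_\theta(x)\propto\exp(-E_\theta(x))$, with a finite energy and $\theta\in\Theta\subset\mathbb R^D$. Densities are taken with respect to a $\sigma$-finite measure, so discrete data are included. Derivatives of the model are in $\theta$, and a subscript $*$ denotes evaluation at the true parameter $\theta^*$.

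**The CNCE estimator** We observe $N$ independent pairs $z_i=(x_i,y_i)$ with density $p(z)=p_d(x)p_n(y|x)$, where $p_d$ is the data density and $p_n$ the noise density. With $\sigma$ the sigmoid, let

$$F_\theta(z)=\log\frac{p_\theta(x)p_n(y|x)}{p_\theta(y)p_n(x|y)},\qquad q_\theta=\sigma(F_\theta),\qquad \mathcal L_N(\theta)=-\frac2N\sum_{i=1}^N\log q_\theta(z_i).\tag{1}$$

The estimator $\hat\theta$ is a measurable minimizer of $\mathcal L_N$ over $\Theta$. Its error is expressed through

$$C_1=\mathbb E\big[q_*(1-q_*)\nabla F_*\nabla F_*^\top\big],\qquad C_2=\mathbb E\big[(1-q_*)^2\nabla F_*\nabla F_*^\top\big].\tag{2}$$

**Earlier analyses of CNCE** Yu et al. [2025] compute the expected Hessian and the gradient variance of $\mathcal L_N$, then apply the sandwich formula [van der Vaart, 1998]. Ryu et al. [2024, Theorem C.3] obtain a normal limit of sandwich form for a wider family of conditional losses, assuming uniform convergence of the loss. Yu et al. [2026, Theorem 2] carry the error formula over to space-time pairs, again with two matrices.

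**Conditioning on an unordered pair** Removing an unknown factor by conditioning on unordered observations goes back to Kalbfleisch [1978] and Liang and Qin [2000]. Ma and Collins [2018] use the same factorization for ranking NCE. Our Lemma 3 applies it to CNCE, and its conclusions are the classical Bartlett identities for this conditional likelihood.

**Moments of likelihood estimators** Ibragimov and Has'minskii [1981] prove moment convergence from a Hellinger bound and continuity estimates for the likelihood-ratio process. Barnes and Dytso [2026] obtain all moments for a scalar parameter under sub-Gaussian assumptions, using a covering argument and concentration inequalities.

The closest precedent for our Lemma 4 is Brinda and Klusowski [2018, Corollaries II.7–II.8]. Building on Barron and Cover [1991] and Zhang [2006], they sum a Gaussian-shaped Hellinger bound over a grid to get risk of order $1/N$. We borrow that bound, and replace the grid by averaging around the estimator, a device from PAC-Bayesian analysis [Catoni, 2007].

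## 3 Obtaining the estimation error by swapping and averaging

Yu et al. [2025] leave their regularity conditions implicit. We use the following standard ones.

* **(A1)** $p_d=p_{\theta^*}$, the matrices in Eq. 2 are finite, and $C_1$ is invertible.
* **(A2)** On a closed ball $B\subset\Theta$ centred at $\theta^*$, the energy is twice continuously differentiable in $\theta$, and $\|\nabla^2\log q_\theta(z)\|\le M(z)$ with $\mathbb EM<\infty$.
* **(A3)** $\Theta$ is compact and lies in the interior of a compact set $\Theta^+$ on which the smoothness and the bound in (A2) hold. The only $\theta\in\Theta^+$ with $F_\theta=F_*$ almost surely is $\theta^*$.

When $p_n>0$, the last condition is ordinary identifiability. Appendix C shows that away from $\theta^*$, continuity can replace the smoothness and the bound.

**Theorem 1 (Estimation error of CNCE)** *Under (A1)–(A3), we have $C_1=C_2$ and*

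$$\sqrt N(\hat\theta-\theta^*)\xrightarrow{d}\mathcal N\big(0,\;C_1^{-1}C_2C_1^{-1}\big),\tag{3}$$

$$\mathbb E\|\hat\theta-\theta^*\|^2=\frac1N\operatorname{trace}\big(C_1^{-1}C_2C_1^{-1}\big)+o\Big(\frac1N\Big).\tag{4}$$

*Without (A3), Eq. 3 still holds for any consistent estimator that is a stationary point of $\mathcal L_N$ with probability tending to one.*

Yu et al. [2025] call the left side of Eq. 4 a mean-squared error but print it without the expectation. The expectation is needed, since $N\|\hat\theta-\theta^*\|^2$ has a nondegenerate limit law.

Some global condition is also needed for Eq. 4. Take $x\in\{0,1\}$, $y=1-x$, $E_\theta(x)=-\theta x$ and $\Theta=\mathbb R$. Then (A1) and (A2) hold. Yet for every $N$, all the $x_i$ equal $1$ with positive probability, and the minimizer then escapes to $+\infty$.

The oracle result of Yu et al. [2025] follows directly.

**Corollary 2 (Oracle noise)** *Under (A1)–(A3), if $p_n(y|x)=p_d(y)$, then*

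$$\mathbb E\|\hat\theta-\theta^*\|^2=\frac2N\operatorname{trace}(I_F^{-1})+o\Big(\frac1N\Big),$$

*where $I_F=\operatorname{Cov}_{p_d}(\nabla E_*(x))$ is the Fisher information.*

Both results are proved in Appendix B.

## 4 Comparison with earlier proofs

Table 1 lists what a complete proof must supply.

*Table 1: The steps behind Theorem 1.*

| Step | Earlier route | This proof |
|---|---|---|
| Identify the matrices | Expansion of the empirical loss [Yu et al., 2025, Eqs. 24–64] | One parity identity (Lemma 3) |
| Consistency | Assumed, or derived from uniform convergence | One inequality (Lemma 4) |
| Large errors | Not treated by Yu et al. [2025]; for likelihoods, process estimates or covering and concentration | The same inequality |
| Normal limit | Quoted sandwich formula | The Taylor step of Cramér [1946], written out |

The proof has no uniform law of large numbers, covering, chaining or concentration inequality, and it never differentiates under an expectation. It uses only two moments of the score and one moment of $M$.

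## 5 Discussion

**One matrix is enough** The limiting covariance is simply $C_1^{-1}$. Designing the noise to reduce the leading error term therefore means minimizing $\operatorname{trace}(C_1^{-1})$.

**Scope** Like the original theorem, ours concerns a well-specified model and a fixed noise distribution, with one noise point per data point. Appendix C treats several noise points, for which the formula changes. Noise fitted to the same sample is not covered.

# Appendix

Appendix A sets up the swap and Appendix B gives the complete proof. Appendix C contains two extensions that the proof does not use.

## A Swapping the pair

For $z=(x,y)$ write $\bar z=(y,x)$. Call a function $g$ *even* if $g(\bar z)=g(z)$ and *odd* if $g(\bar z)=-g(z)$. The weight $m(z)=p(z)+p(\bar z)$ is even and has integral $2$. We work on the set where $m>0$. By Eq. 1 and $p_d=p_{\theta^*}$,

$$p=m\,q_*,\qquad\text{and}\qquad q_\theta-\tfrac12\ \text{ is odd for every }\theta.\tag{5}$$

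If the noise can move in only one direction between $x$ and $y$, then $F_\theta=\pm\infty$ and $q_\theta\in\{0,1\}$ does not depend on $\theta$. In all cases $\nabla F_\theta(z)$ means $\nabla E_\theta(y)-\nabla E_\theta(x)$.

We denote the likelihood ratio, the score and the negative Hessian by

$$r_\theta=q_\theta/q_*,\qquad s=\nabla\log q_*=(1-q_*)\nabla F_*,\qquad H_\theta=-\nabla^2\log q_\theta .$$

Thus $C_2=\mathbb E[ss^\top]$ by definition.

## B Theoretical results

### B.1 Useful lemmas

**Lemma 3 (Swapping)** *Under (A1) and (A2), we have $\mathbb Er_\theta=1$, $\mathbb Es=0$ and $\mathbb EH_*=C_2=C_1$.*

*Proof.* If $g$ is odd and vanishes where $q_*=0$, then Eq. 5 gives

$$\mathbb E[g/q_*]=\int m\,g=0,$$

provided $g/q_*$ is integrable. Apply this to the following four functions.

| $g$ | $g/q_*$ |
|---|---|
| $q_\theta-q_*$ | $r_\theta-1$ |
| $\nabla q_*$ | $s$ |
| $\nabla^2q_*$ | $ss^\top-H_*$ |
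| $(2q_*-1)\,q_*(1-q_*)\nabla F_*\nabla F_*^\top$ | integrand of $C_1$ minus integrand of $C_2$ |

Each $g$ vanishes where $q_*=0$. Each is odd, being obtained from $q_\theta-\frac12$ by a difference, by derivatives, or by multiplication with an even function. Integrability follows from $\int m=2$ in the first row, and from (A1) and (A2) in the others. □

From now on, write $C=C_1=C_2$ and $\bar M_N=\frac1N\sum_iM(z_i)$.

**Lemma 4 (Averaging)** *Under (A1)–(A3), there are constants $c>0$ and $N_0$, and positive random variables $Y_N$ with $\sup_N\mathbb EY_N<\infty$, such that the following holds. For $N\ge N_0$, every $\theta\in\Theta$ with $\mathcal L_N(\theta)\le\mathcal L_N(\theta^*)$ satisfies*

$$cN\|\theta-\theta^*\|^2\le\tfrac14\bar M_N+\log Y_N.\tag{6}$$

*Proof.* Define $c$ by

$$4c=\inf_{\theta\in\Theta^+\setminus\{\theta^*\}}\frac{\mathbb E(\sqrt{r_\theta}-1)^2}{\|\theta-\theta^*\|^2}.$$

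To see that $c>0$, take a minimizing sequence with $\theta_j\to\theta'$ and $(\theta_j-\theta^*)/\|\theta_j-\theta^*\|\to u$, and apply Fatou's lemma. If $\theta'\ne\theta^*$, the infimum is at least the ratio at $\theta'$, which is positive by (A3). If $\theta'=\theta^*$, it is at least $\mathbb E(u^\top s/2)^2=u^\top Cu/4>0$. Since $\mathbb Er_\theta=1$, we obtain on $\Theta^+$

$$\mathbb E\sqrt{r_\theta}=1-\tfrac12\mathbb E(\sqrt{r_\theta}-1)^2\le e^{-2c\|\theta-\theta^*\|^2}.\tag{7}$$

Let $U$ be the unit ball of $\mathbb R^D$, with volume $|U|$. On $\Omega_N=\sqrt N(\Theta^+-\theta^*)$, set

$$\phi(h)=c\|h\|^2+\frac12\sum_{i=1}^N\log r_{\theta^*+h/\sqrt N}(z_i),\qquad Y_N=\frac1{|U|}\int_{\Omega_N}e^{\phi(h)}\,dh .$$

Independence and Eq. 7 give $\mathbb Ee^{\phi(h)}\le e^{-c\|h\|^2}$. Hence $\mathbb EY_N\le(\pi/c)^{D/2}/|U|$.

Now take $\theta$ as in the statement and put $h=\sqrt N(\theta-\theta^*)$. The condition on the loss says exactly that $\phi(h)\ge c\|h\|^2$. By (A3), $h+U\subset\Omega_N$ once $N\ge N_0$, where $N_0$ depends only on $\Theta$ and $\Theta^+$. The Hessian of $\phi$ is at least $-\frac12\bar M_NI$, so

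$$\phi(h+v)\ge c\|h\|^2+v^\top\nabla\phi(h)-\tfrac14\bar M_N\qquad\text{for all }v\in U.$$

The linear term averages to zero over $U$. By Jensen's inequality,

$$\log Y_N\ge\log\Big(\frac1{|U|}\int_Ue^{\phi(h+v)}\,dv\Big)\ge\frac1{|U|}\int_U\phi(h+v)\,dv\ge c\|h\|^2-\tfrac14\bar M_N .\qquad\square$$

### B.2 Proof of Theorem 1

Let $\hat h=\sqrt N(\hat\theta-\theta^*)$. By Lemma 3, $C_1^{-1}C_2C_1^{-1}=C^{-1}$.

**Size of the error** Eq. 6 applies to $\hat\theta$. The averages $\bar M_N$ converge in $L^1$. The variables $\log^+Y_N$ are bounded in $L^2$, because $(\log^+t)^2\le t$. Both sequences are therefore uniformly integrable, and so is $\|\hat h\|^2$. In particular, $\hat\theta\to\theta^*$ in probability.

**Normal limit** This step uses only (A1), (A2), consistency and stationarity. With probability tending to one, $\hat\theta$ is interior to $B$ and $\nabla\mathcal L_N(\hat\theta)=0$. Integrating the Hessian from $\theta^*$ to $\hat\theta$ then gives

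$$A_N\hat h=\frac1{\sqrt N}\sum_{i=1}^Ns(z_i),\qquad A_N=\frac1N\sum_{i=1}^N\int_0^1H_{\theta^*+t(\hat\theta-\theta^*)}(z_i)\,dt.\tag{8}$$

For small $\delta$, let $w_\delta=\sup_{\|\theta-\theta^*\|\le\delta}\|H_\theta-H_*\|\le2M$. Whenever $\|\hat\theta-\theta^*\|\le\delta$,

$$\Big\|A_N-\frac1N\sum_iH_*(z_i)\Big\|\le\frac1N\sum_iw_\delta(z_i).$$

By the law of large numbers and Lemma 3, the two averages tend to $C$ and $\mathbb Ew_\delta$. Dominated convergence gives $\mathbb Ew_\delta\to0$ as $\delta\to0$, so $A_N\to C$ in probability.

The $s(z_i)$ are independent with mean zero and covariance $C$. The central limit theorem and Slutsky's lemma turn Eq. 8 into $\hat h\xrightarrow{d}\mathcal N(0,C^{-1})$. This proves Eq. 3 and the last sentence of the theorem.

**Mean-squared error** The sequence $\|\hat h\|^2$ converges in distribution and is uniformly integrable. Its mean therefore tends to the mean of its limit, which is $\operatorname{trace}(C^{-1})$. This is Eq. 4. □

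### B.3 Proof of Corollary 2

Here $q_*=\frac12$, and $x$ and $y$ are independent draws from $p_d$. So $\nabla F_*=\nabla E_*(y)-\nabla E_*(x)$ has mean zero and covariance $2I_F$. Thus $C=I_F/2$, and Eq. 4 gives the result. □

## C Extensions

**Smoothness only near the true parameter** Theorem 1 remains true if (A3) is weakened to the following: $\Theta$ is compact, the energy is continuous in $\theta$ on $\Theta$, and $\theta^*$ is the only point of $\Theta$ with $F_\theta=F_*$ almost surely.

To see this, we localize as in Wald [1949]. Let $B'$ be the closed ball centred at $\theta^*$ with half the radius of $B$. For $\theta\ne\theta^*$, the equality in Eq. 7 gives $\mathbb E\sqrt{r_\theta}<1$. Every $\sqrt{r_\theta}$ is bounded by $1/q_*$, whose mean is at most $2$. By dominated convergence, each $\theta\ne\theta^*$ has a neighbourhood $V$ in $\Theta$ with

$$\rho=\mathbb E\sup_{\theta'\in V}\sqrt{r_{\theta'}}<1.$$

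Since $\prod_i\sqrt{r_{\hat\theta}(z_i)}\ge1$, Markov's inequality gives $\mathbb P(\hat\theta\in V)\le\rho^N$. Finitely many such sets cover $\Theta\setminus\operatorname{int}B'$, and $\|\hat h\|^2\le N\operatorname{diam}(\Theta)^2$. Hence

$$\mathbb E\big[\|\hat h\|^2\,\mathbf 1\{\hat\theta\notin B'\}\big]\to0 .$$

On the event $\hat\theta\in B'$, Lemma 4 applies with $(B',B)$ in place of $(\Theta,\Theta^+)$. So $\|\hat h\|^2$ is again uniformly integrable, and the rest of Appendix B.2 is unchanged.

**Several noise points** Suppose each $x$ receives a fixed number $K$ of conditionally independent noise points, and the loss is averaged over them. In $\phi$ and in Appendix B.2, replace $\log r_\theta$, $s$, $H_\theta$ and $M$ by their averages over the $K$ pairs. The upper bound in Eq. 7 survives, because a geometric mean is at most the arithmetic mean. The means of $s$ and $H_*$ are unchanged, while the covariance of the score becomes

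$$V_K=\tfrac1K\,C+\big(1-\tfrac1K\big)\,\mathbb E\big[s(x,y_1)s(x,y_2)^\top\big].$$

The same proof therefore gives Eqs. 3 and 4 with $V_K$ in place of $C_2$.
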